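# Width buys samples: how a two-layer network learns a cumulant spike

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the spiked cumulant model, two classes of $d$-dimensional inputs differ only in their cumulants of order four and higher, along one hidden direction. Low-degree bounds place the computational threshold at $d^2$ samples, and wide two-layer networks appear to reach it in experiments. A single neuron trained by online stochastic gradient descent (SGD), however, provably needs $d^3$. We prove that width can close this gap. We consider a two-layer network with $m=d^\mu$ neurons, $0<\mu<1$, an even activation and a fixed, positive, heavy-tailed readout, trained from a random start by spherical online SGD on the square loss. For spikes of negative kurtosis, including the standard Rademacher model, its sample complexity is $d^{3+o(1)}/m$. The matching lower bound holds for every step size up to $1/d$. SGD therefore succeeds with $d^\theta$ samples for every $\theta>2$, without smoothing, averaging or spectral initialisation. The gain comes from interactions between neurons, which create a collective linear instability towards the spike. Without them, every polynomial width needs $d^{3-o(1)}$ samples.

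## 1 Introduction

How much data does a neural network need to find structure that is invisible in the mean and covariance of its inputs? Székely, Bardone, Gerace and Goldt [1] made this question precise with the spiked cumulant model. Their low-degree analysis indicates that polynomial-time algorithms need $n\gtrsim d^2$ samples (see also [6]). In their experiments, two-layer networks with $5d$ hidden neurons learnt the task at this scale, while random features did not. They left open how gradient descent achieves this.

Subsequent theory found a larger exponent. One neuron trained by online SGD needs about $d^3$ samples [2, 3]. Faster rates have been proved after changing the data, by correlating the spike with the covariance [3], or after changing the algorithm, by smoothing the loss [4].

An obvious difference between these theorems and the experiments is width. In the usual picture of the search phase, width should hardly matter. Neurons look for the spike independently, and the best of polynomially many random starts beats a typical one only by a logarithmic factor. We show that this picture fails when the inputs are non-Gaussian and the loss couples the neurons. Our **main contributions** are:

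- We prove that a network of width $m=d^\mu$, trained by spherical online SGD on the square loss, recovers the spike from $d^{3+o(1)}/m$ samples (Theorem 4). Such networks therefore cover the entire easy phase $\theta>2$ of [1] (Corollary 6).
- We prove a matching lower bound (Theorem 5). The sample complexity exponent of these networks is exactly $3-\mu$.
- We identify the mechanism as an instability of the whole hidden layer (Section 4). It disappears when the neurons are decoupled (Proposition 7).
- We derive a closed equation for the overlaps of polynomially many interacting neurons, valid over polynomially many steps (Proposition 12).

Our network is simpler than the one simulated in [1]: its activation is even, its readout is fixed and positive, and it sees each sample once. Appendix A.8 discusses these restrictions.

### 1.1 Further related work

**Reaching the computational threshold with gradients.** Damian et al. [5] obtained optimal rates for Gaussian single-index models by smoothing the loss, building on averaged gradient descent for tensor PCA [8]. Ricci et al. [4] carried this over to the spiked cumulant model. Other routes use weight perturbations with label transformations [7], iterate averaging [9], or a matrix parametrisation with normalised gradients [10]. We keep the update rule of [2, 3] and add neurons.

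**The role of width.** For phase retrieval, Arnaboldi et al. [11] found that overparametrisation changes the escape time only by a constant factor. Guarantees for wide networks on Gaussian inputs, such as [12], retain the single-neuron dependence on $d$. Barzilai and Shamir [13] prove single-neuron lower bounds at polynomial width under the correlation loss. Extensive-width committee machines on Gaussian inputs are studied in [14]. To our knowledge, no polynomial gain from width was previously proved for the spiked cumulant model.

**Partial traces and lateral inhibition.** Weighting a covariance by the squared norm of the input is a classical way to detect kurtosis [15]. It underlies partial-trace algorithms [16] and the benefit of smoothing [5, 17]. Our network produces such a weight through its own residual. The repulsion between its neurons resembles anti-Hebbian decorrelation [18]. Our proofs use the drift–martingale decomposition of [2] and a bootstrap in the style of local laws for random matrices [19].

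## 2 The data model and the network

**The spiked cumulant model.** Fix a unit vector $u\in\mathbb R^d$, a constant $\beta>0$, and $b=\sqrt{\beta/(1+\beta)}$. Labels $y=\pm1$ are equally likely. The whitened inputs of [1] can be written as

$$
x=x_\perp+\xi u,\qquad x_\perp\sim\mathcal N(0,I-uu^\top),\qquad 
\xi=\begin{cases}Z,&y=-1,\\ bg+\sqrt{1-b^2}\,Z,&y=+1,\end{cases}\tag{1}
$$

where $Z\sim\mathcal N(0,1)$, $g$ and $x_\perp$ are independent. Let $\kappa=\mathbb E\xi^4-3=\frac12b^4(\mathbb Eg^4-3)$.

**The network.** We train the first layer of

$$
f(x)=\frac1{\sqrt m}\sum_{j=1}^m a_j\,\sigma(w_j\cdot x).\tag{2}
$$

The $w_j$ start independent and uniform on the unit sphere. At each step we draw a fresh sample and update every neuron by

$$
w_j\leftarrow\frac{\tilde w_j}{\|\tilde w_j\|},\qquad 
\tilde w_j=w_j+\eta\,(y-f(x))\,a_j\sigma'(w_j\cdot x)\,(I-w_jw_j^\top)x.\tag{3}
$$

This is spherical SGD on $\frac12(y-f(x))^2$ with the constant learning rate $\eta\sqrt m$. We write $h_{t,j}=w_{t,j}\cdot u$ for the overlaps after $t$ steps, and $c_k=\mathbb E\sigma^{(k)}(Z)$.

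**Assumption 1 (regularity).** The variable $g$ is symmetric and sub-Gaussian, with variance one. The activation is smooth and even, each of its derivatives is bounded, $c_0=0$ and $c_2\ne0$. The readout weights satisfy $1=a_1\ge\dots\ge a_m\ge d^{-o(1)}$ and take $d^{o(1)}$ distinct values.

The correlation $\mathbb E[y\sigma(w\cdot x)]$ depends only on $h=w\cdot u$, and equals

$$
\phi(h)=\tfrac12\,\mathbb E\,\sigma\big(bhg+\sqrt{1-b^2h^2}\,Z\big).
$$

This function is smooth and even. Since $g$ matches three Gaussian moments, $|\phi'(h)|\le C|h|^3$. The positive result needs two more assumptions.

**Assumption 2 (heavy-tailed readout).** For every fixed $c>0$, at most $d^{o(1)}$ of the $a_j$ exceed $c$.

**Assumption 3 (signs).** We have $\kappa<0$, and $\phi'(h)\ge ch^3$ on $[0,1]$ for some $c>0$.

One admissible readout is $a_1=1$ and $a_j=1/\log d$ for $j\ge2$. I.i.d. log-normal weights, rounded to powers of two and divided by their maximum, are also admissible with probability tending to one.

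Assumption 3 holds for Rademacher $g$ and every $\beta$ if $\sigma(z)=\mathbb E|z+sZ|-\text{const}$, for any fixed $s>0$. This activation is a mirrored pair of smoothed ReLUs. Differentiation gives

$$
\phi'(h)=\frac b{\sqrt{2\pi}}\int_0^{bh/\sqrt{1+s^2-b^2h^2}}v^2e^{-v^2/2}\,dv\ \ge\ ch^3 .
$$

## 3 How many samples does a wide network need?

Let $m=d^{\mu+o(1)}$ with $0<\mu<1$, fix $\epsilon\in(0,1)$, and let $d\to\infty$.

### 3.1 Recovery

**Theorem 4.** Under Assumptions 1–3, take $\eta=d^{-\epsilon}\sqrt m/d^2$ and $n\ge d^{3+2\epsilon}/m$. Then

$$
\max_{t\le n}\ \max_{j\le m}\ |h_{t,j}|\longrightarrow1\quad\text{in probability}.
$$

As in the experiments of [1], success is measured by the best neuron with early stopping. Corollary 6 shows how to select that neuron from data.

### 3.2 A matching lower bound

**Theorem 5.** Under Assumption 1, let $0<\eta\le1/d$ and $n\le d^{3-\epsilon}/m$. Then $\max_{t\le n}\sum_jh_{t,j}^2\to0$ in probability. Uniformly in $t\le n$, no function of the pre-activations $(w_{t,j}\cdot x)_{j\le m}$ has test accuracy above $\frac12+o(1)$.

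If $d^{\epsilon}\sqrt m/d^2\le\eta\le1/d$, the same conclusions hold for every polynomial $n$.

Thus both the sample exponent $3-\mu$ and the critical step size $\sqrt m/d^2$ are sharp.

### 3.3 Closing the gap to the low-degree threshold

**Corollary 6.** For every $\theta>2$ there is $\mu<1$ such that, under Assumptions 1–3, SGD followed by hold-out selection returns a neuron $\hat w$ with $|\hat w\cdot u|\to1$ in probability, using at most $d^\theta$ samples. Substituting $\hat w$ for $u$ in the Bayes classifier attains the Bayes accuracy asymptotically.

*Proof.* Choose $\mu,\epsilon$ with $3-\mu+2\epsilon<\theta$. Among all $w_{t,j}$, maximise the average of $y\sigma(w\cdot x)$ over $d$ fresh samples. Sub-Gaussian concentration and a union bound show that all these averages are within $o(1)$ of $\phi(h_{t,j})$. Since $\phi$ is strictly increasing in $|h|$, Theorem 4 gives the first claim. The Bayes classifier is an even, almost everywhere continuous function of $u\cdot x$, which gives the second. ∎

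The correlation loss replaces $y-f(x)$ by $y$ in (3), and so decouples the neurons. The next statement is a variant of the lower bounds in [2, 3, 13], included for comparison.

**Proposition 7.** Under Assumption 1 and the correlation loss, for any polynomial width, any $\eta\le1/d$ and $n\le d^{3-\epsilon}$, we have $\max_{t\le n,\,j}|h_{t,j}|\to0$ in probability.

## 4 How interacting neurons find the spike

This section is informal; complete proofs are in the appendix. The square loss contains the term $\mathbb Ef^2$. For Gaussian inputs, this term does not depend on $u$. For the inputs (1), the quadratic Hermite component of $\sigma$ contributes

$$
\frac{c_2^2}{4m}\Big(2\sum_{j,k}a_ja_k(w_j\cdot w_k)^2+\kappa R^2\Big),\qquad R=\sum_ja_jh_j^2 .
$$

Because the readout is positive, the first term makes the neurons orthogonal. Since $m<d$, the resulting frame is still free to rotate, and the second term turns it towards $u$. With $c_*=-\kappa c_2^2/2$, the overlaps approximately follow

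$$
h_{t+1,j}-h_{t,j}\approx\eta a_j\Big(\frac{c_*R_t}{\sqrt m}\,h_{t,j}+\phi'(h_{t,j})\Big)+\text{noise}.\tag{4}
$$

Each overlap starts at order $d^{-1/2}$, but $R\approx m/d$. The first term in (4) is therefore a *linear* instability with rate $\eta\sqrt m/d$. Noise randomises a neuron at rate $\eta^2d$. Balancing the two gives $\eta\approx\sqrt m/d^2$ and $n\approx d^3/m$. The neurons with the largest readout grow fastest, until the cubic term $\phi'$ takes over and carries one of them to $\pm u$.

The difficulty is cross-talk: neuron $j$ also feels $\sum_{k\ne j}a_k(w_j\cdot w_k)h_k$. Cauchy–Schwarz overestimates this sum by a factor $\sqrt m$, which would swamp (4). We recover the cancellation by tracking all products of blocks of the Gram matrix simultaneously.

## 5 Concluding perspectives

For the networks studied here, width and data can be exchanged at the rate $n\,m=d^{3+o(1)}$. This law joins the cubic complexity of one neuron to the quadratic low-degree threshold. The early signal is unsupervised: it comes from the variance of the network's own output, and the labels matter only later. It would be interesting to know whether signed, trained readouts or repeated passes over the data can sustain a similar instability.

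# Appendix

## A Mathematical details

### A.1 Notation and a martingale estimate

Choose a constant $\delta>0$ so small that $K=d^\delta$ satisfies

$$
K^{1000}\le\min(m,\ d/m,\ d^\epsilon).\tag{5}
$$

Define

$$
\rho=\frac md,\qquad\gamma=\frac\eta{\sqrt m},\qquad\nu=\eta^2d,\qquad\Gamma=\gamma+\nu,\qquad\vartheta=\frac\nu{\gamma\rho}=\frac{\eta d^2}{\sqrt m}.
$$

Since $\eta\le1/d$, we have $\nu\le\eta$ and $\Gamma m\le1$. We may assume $\eta\ge d^{-10}$, since otherwise the weights move by $o(1)$ in Frobenius norm over $d^3$ steps. All time horizons are polynomial.

The symbols $\lesssim$ and $O(\cdot)$ hide factors $d^{o(1)}$, which any power of $K$ dominates. Unlabelled norms are Euclidean or operator norms, and $\operatorname{diag}M$ is the diagonal part of $M$. The expectation $\mathbb E$ is over the next sample, given the past. Under $\mathbb E_0$, the input is instead standard Gaussian and independent of $y$.

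We write $F\prec B$ if $(\mathbb E|F|^q)^{1/q}\lesssim B$ for every fixed $q$. Such bounds multiply, by Hölder's inequality. They imply $|F|\lesssim B$ *with overwhelming probability* (w.o.p.), meaning with failure probability smaller than every power of $d$.

Let $W$ have rows $w_j$, let $A$ be the diagonal matrix of the $a_j$, and set

$$
X=WW^\top-I,\quad h=Wu,\quad R=h^\top Ah,\quad z=Wx,\quad p=A\sigma'(z),\quad r=y-f(x).
$$

Let $D$ be diagonal with entries $p_jz_j$, let $U=(\sum_jh_j^6)^{1/2}$, and let $\varsigma=\mathbb E\sigma'(Z)^2$. Since $c_2=\mathbb E[Z\sigma'(Z)]$ and $\sigma'$ is bounded, Cauchy–Schwarz gives $\varsigma>c_2^2$.

The input differs from a standard Gaussian by a sub-Gaussian multiple of $u$. An $L$-Lipschitz function with $\mathbb E_0$-mean zero is therefore $\prec L$. For fixed unit $v$ we obtain

$$
r,\ v^\top p,\ v^\top z\prec\|W\|,\qquad\|p\|_\infty,\|z\|_\infty\prec1,\qquad\|x\|^2-d\prec\sqrt d.\tag{6}
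$$

We use Freedman's inequality in the following form [20]. Consider a martingale of matrices with both dimensions at most $d$, increments of norm at most $B$, and row and column predictable variations of norm at most $V$. Its norm exceeds $s$ with probability at most $2d\exp(-s^2/(2V+2Bs/3))$. By truncation, it applies to increments that are $\prec B$.

**Lemma 8 (damped sums).** Let $Z_{t+1}=(1-\alpha_t)Z_t+F_t+\zeta_t$, where $\alpha_t\in[\alpha,1]$ and $\zeta_t$ is a martingale difference. Let $\Upsilon_t\in[d^{-C},d^C]$ be adapted, with $\Upsilon_{t+1}\ge(1-\alpha/2)\Upsilon_t$. The contributions to $Z_t$ satisfy the following bounds.

1. The initial value contributes at most $\|Z_0\|\Upsilon_t/\Upsilon_0$, in any norm.
2. If $\|F_s\|\le G_s\Upsilon_s$ with $G_s$ nondecreasing, the forcing contributes at most $4\Upsilon_t\min(G_t/\alpha,\sum_{s<t}G_s)$, in the same norm.
3. If $\zeta_s$ is scalar and $\zeta_s\prec\Upsilon_s$, the noise contributes $O(\Upsilon_t/\sqrt\alpha)$ for all $t$, w.o.p. The same holds in operator norm if $\|\zeta_sv\|,\|\zeta_s^\top v\|\prec\Upsilon_s$ for unit vectors $v$, and $\|\zeta_s\|\prec\Upsilon_s/\sqrt\alpha$.

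*Proof.* The first two claims follow by summing the recursion. For the third, apply Freedman's inequality with a union bound over $s$, $t$ and the dyadic values of $\max_{s\le i<t}\Upsilon_i$. This gives

$$
\Big\|\sum_{i=s}^{t-1}\zeta_i\Big\|\lesssim\big(\sqrt{t-s}+\alpha^{-1/2}\big)(1-\alpha/2)^{-(t-s)}\Upsilon_t .
$$

By summation by parts, the noise contribution is a convex combination of these sums. The total weight of the lags $t-s\ge l$ is at most $(1-\alpha)^{l-1}$. Averaging the displayed bound over this geometric law proves the claim. ∎

### A.2 The population gradient

Define $J_{jk}=\mathbb E[\sigma'(z_j)\sigma'(z_k)]$ for $j\ne k$, and $J_{jj}=0$. Define also $\Sigma_{jk}=\mathbb E[(\xi-\partial_u)(\sigma'(z_j)\sigma(z_k))]$, where $\partial_u$ is the derivative in $x$ along $u$.

**Lemma 9.** For every $W$ with unit rows,

$$
\mathbb E[r(px^\top-DW)]=\psi u^\top-\frac{AJAW}{\sqrt m}-\operatorname{diag}\Big(\psi h^\top-\frac{AJAX}{\sqrt m}\Big)W,\qquad\psi=A\phi'(h)-\frac{A\Sigma a}{\sqrt m}.\tag{7}
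$$

Moreover $\|J\|\lesssim\|W\|^2$ and $\|\Sigma a\|\lesssim\|W\|^3$. If $\|X\|\le1$ and $Q=\|X\|^2\max_{j,k}|X_{jk}|$, then

$$
\|J-c_2^2X\|\lesssim Q+U\|h\|,\qquad\|\Sigma a+c_*Rh\|\lesssim\|h\|_\infty^2\|h\|+\|h\|_\infty\|h\|^2\|X\|.\tag{8}
$$

*Proof.* Gaussian integration by parts in $x_\perp$ gives $\mathbb E[xF]=\mathbb E\nabla F+u\,\mathbb E[(\xi-\partial_u)F]$. Apply this to $F=\sigma'(z_j)\sigma(z_k)$ and project orthogonally to $w_j$. The label term is the spherical gradient of $\phi(h_j)$. This proves (7).

Fix $j\ne k$ and let $I_{il}(s)=\mathbb E[\sigma^{(i)}(z_j)\sigma^{(l)}(z_k)\mid\xi=s]$. In this proof, implicit constants may grow polynomially in $s$. Given $\xi$, the pair $(z_j,z_k)$ is Gaussian with covariance $q=X_{jk}-h_jh_k$. Taylor expansion in this covariance gives

$$
I_{il}=T_i(h_j)T_l(h_k)+q\,T_{i+1}(h_j)T_{l+1}(h_k)+O(q^2),\qquad T_i(h)=\mathbb E\sigma^{(i)}\big(hs+\sqrt{1-h^2}Z\big).
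$$

Here $T_i(h)=c_i+O(h^2)$ for even $i$, and $T_i(h)=O(|h|)$ for odd $i$. Hence:

- $I_{il}=O(|h_jh_k|+|X_{jk}|)$ if $i$ and $l$ are odd;
- $I_{il}=c_ic_l+O(h_j^2+h_k^2+X_{jk}^2)$ if $i$ and $l$ are even;
- $I_{i0}=O(h_k^2+X_{jk}^2)$, because $c_0=0$.

Also $I_{il}'=h_jI_{i+1,l}+h_kI_{i,l+1}$.

We have $J_{jk}=\mathbb EI_{11}(\xi)$ and $\mathbb EI_{11}(Z)=c_2^2X_{jk}+O(|X_{jk}|^3)$. Since three moments match, their difference is controlled by $I_{11}^{(4)}$. Thus

$$
|J_{jk}-c_2^2X_{jk}|\lesssim|X_{jk}|^3+|h_j^3h_k|+|h_jh_k^3|+(h_j^4+h_k^4)|X_{jk}|.
$$

Bounding the first matrix by its row sums and the others by their Frobenius norms gives the first half of (8).

The functional $F\mapsto\mathbb E[\xi F(\xi)-F'(\xi)]$ vanishes on $1,s,s^2,s^4$ and equals $\kappa$ on $s^3$. So $\Sigma_{jk}=\frac\kappa6I_{10}'''(0)$, up to a remainder controlled by $I_{10}^{(5)}$. Inserting the three estimates above,

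$$
|\Sigma_{jk}+c_*h_jh_k^2|\lesssim(h_j^2+h_k^2)\big(|h_j|(h_k^2+X_{jk}^2)+|h_kX_{jk}|\big),\qquad|\Sigma_{jj}|\lesssim|h_j|^3 .
$$

Sum over $k$. The vector with coordinates $\sum_k|h_k|^3|X_{jk}|$ has norm at most $\sum_k|h_k|^3\|X_{\cdot k}\|$, and the other terms are bounded row by row. This gives the second half of (8). It also gives $\|\Sigma a\|\lesssim\|W\|^3$, since $h$ and the rows of $X$ have norm at most $\|W\|$. Finally, $\|J\|\lesssim\|W\|^2$ follows from $v^\top\sigma'(z)\prec\|W\|$. ∎

### A.3 One step of SGD

The residual $r$ is nearly independent of any fixed projection of the hidden layer.

**Lemma 10.** Let $\|X\|\le1$, $k\in\{2,3,4\}$ and $q,q'\in\{p,z\}$. Then

$$
\mathbb E[r^kqq'^\top]=\mathbb E_0r^k\,\mathbb E_0[qq'^\top]+O(m^{-1/2}+U\|h\|),\qquad
\mathbb E[r^k\xi q]=\mathbb E_0r^k\,\mathbb E_0[\xi q]+O(m^{-1/2}+U),
$$

where

$$
\begin{gathered}
\mathbb E_0zz^\top=I+X,\qquad\mathbb E_0pz^\top=c_2A(I+X),\qquad\mathbb E_0pp^\top=\varsigma A^2+c_2^2AXA+O(Q),\\
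\mathbb E_0\xi z=h,\qquad\mathbb E_0\xi p=c_2Ah .
\end{gathered}
$$

The $O(Q)$ term has zero diagonal. For a fixed matrix $B$, the variable $q^\top Bq'$ is within $O(\sqrt m\|B\|)$ in $L^2$ of a constant of size $O(m\|B\|)$.

*Proof.* The Gaussian moments follow from the Hermite expansion of $\sigma'$. Let $F=v^\top q$, and let $F'$ be $v'^\top q'$ or $\xi$, for unit vectors $v,v'$.

The difference $(\mathbb E-\mathbb E_0)[r^kFF']$ is controlled by the fourth derivative along $u$. We have $\partial_ur=-h^\top p/\sqrt m\prec m^{-1/2}$, and $|\partial_u^ir|\le C\|h\|^2/\sqrt m$ for $i\ge2$. Also $|\partial_u^iF|\le C(\sum_jh_j^{2i})^{1/2}$ for $i\ge1$. Terms in which a derivative hits $r$ are therefore $O(m^{-1/2})$. The others are $O(U\|h\|)$, or $O(U)$ when $F'=\xi$.

Under $\mathbb E_0$, condition on $y$ and use

$$
\operatorname{Cov}(\Psi,\Psi')=\int_0^1\mathbb E\langle\nabla\Psi(x),\nabla\Psi'(x_s)\rangle\,ds,\qquad x_s=sx+\sqrt{1-s^2}\,x',
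$$

with $x'$ an independent copy of $x$. It suffices to show that $\sqrt m\langle\nabla f(x),\nabla F(x_s)\rangle$ is $O(1)$ in $L^2$, and likewise for $F'$. For linear $F$ this is (6). For $F=v^\top p$, the quantity equals

$$
\sum_j\big((I+X)p(x)\big)_j\,a_jv_j\,\sigma''(w_j\cdot x_s).
$$

It is odd in $(x,x')$, so it has mean zero. Its squared gradient is at most $C+C\sum_jv_j^2((I+X)p)_j^2$, which has mean $O(1)$. The Gaussian Poincaré inequality gives the bound.

The last claim follows from the Poincaré inequality and a shift along $u$, because $\|\nabla(q^\top Bq')\|\le C\|B\|(\sqrt m+\|z\|)$. ∎

We measure overlaps in a norm that allows many small coordinates and a few large ones. Put $H_*=K/\sqrt d$. For $H\ge H_*$, let $\|\cdot\|_{\mathcal B}$ be the norm whose unit ball is

$$
\mathcal B=H_*B_\infty+HB_2,
$$

where $B_\infty$ and $B_2$ are the unit cube and ball of $\mathbb R^m$. Diagonal contractions do not increase this norm. Set

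$$
S=K\sqrt\rho+H,\qquad\chi=H/S\ge\frac1{2\sqrt m},\qquad G=K^2\gamma\rho+\eta H^2 .
$$

Directly from the definitions,

$$
\|v\|_\infty\le2H\|v\|_{\mathcal B},\qquad\|v\|\le S\|v\|_{\mathcal B},\qquad\|v\|_{\mathcal B}\le\min\Big(\frac{\|v\|}H,\frac{\sqrt m\|v\|_\infty}S\Big).\tag{9}
$$

If $h\in\mathcal B$, then $U\le C(\sqrt mH_*^3+H^3)$, and

$$
\eta U\lesssim GH,\qquad U\le4H^2S,\qquad\gamma S^2\le2G,\qquad\gamma HS\le2m^{-1/4}G.\tag{10}
$$

Let $\Delta$ and $\Delta'$ be the one-step increments of $X$ and $h$. Write $\{M\}=M+M^\top$, $Y=\operatorname{diag}(AXAX)$ and $\bar r=\mathbb E_0r^2$.

**Lemma 11.** Suppose $\|X\|\le1$, $h\in\mathcal B$ and $S\le1$. Then $1\le\bar r\le C$. With $\Delta_1=\eta r\{pz^\top\}+\nu r^2pp^\top$, and for fixed unit $v,v'$,

$$
v^\top\Delta v',\ v^\top\Delta',\ \|(\Delta-\Delta_1)v\|,\ \|\Delta'-\eta r\xi p\|\prec\eta,\qquad\|\Delta v\|,\|\Delta'\|\prec\eta\sqrt m,\qquad\|\Delta\|\prec\eta m.\tag{11}
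$$

The mean increments are

$$
\mathbb E\Delta=-\mathcal D(X)-\gamma c_2^2\{AXAX-Y(I+X)\}+c_*\gamma R\{Ahh^\top\}+\mathcal E,\tag{12}
$$

$$
\mathbb E\Delta'=c_*\gamma RAh+\eta A\phi'(h)-\tfrac12\nu\bar r\varsigma A^2h-\gamma c_2^2(AXA-Y)h+\mathcal E',\tag{13}
$$

where

$$
\begin{aligned}
\mathcal D(X)&=2\gamma c_2^2AXA+\nu\bar r\big(\tfrac\varsigma2\{A^2X\}-c_2^2AXA\big),\\
\|\mathcal E\|&\lesssim GHS+\Gamma Q+\nu/\sqrt m,\\
\|\mathcal E'\|/H&\lesssim G(m^{-1/4}+S^2)+\gamma(\|X\|+Q/\chi)+\nu/(\sqrt m\chi).
\end{aligned}
$$

*Proof.* We have $\bar r=1+\mathbb E_0f^2$, and $f$ is $C$-Lipschitz. Let $N$ be the diagonal matrix of normalising factors in (3). By (6),

$$
N_{jj}=\big(1+\eta^2r^2p_j^2(\|x\|^2-z_j^2)\big)^{-1/2}=1-\tfrac12\nu r^2p_j^2+O_\prec(\nu/\sqrt d).
$$

Put $N'=N(I-\eta rD)$ and $\tilde D=\eta rD+\frac12\nu r^2\operatorname{diag}(pp^\top)$, so that $N'=I-\tilde D+O_\prec(\nu/\sqrt d)$. The exact updates are

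$$
I+X+\Delta=N'(I+X)N'+\eta r\{Npz^\top N'\}+\eta^2r^2\|x\|^2Npp^\top N,\qquad h+\Delta'=N'h+\eta r\xi Np .
$$

Both $\|Np-p\|$ and $\|N'z-z\|$ are $\prec\eta\sqrt m$. Therefore $\Delta-\Delta_1+\{\tilde D(I+X)\}$ is $\prec\nu/\sqrt d$ between two fixed unit vectors, and $\prec\nu\sqrt\rho$ when applied to one. Similarly, $\|\Delta'-\eta r\xi p+\tilde Dh\|\prec\nu S/\sqrt d$. Together with (6), this proves (11).

Now take expectations, using Lemma 9 for the terms linear in $\eta$ and Lemma 10 for $\nu\,\mathbb E[r^2pp^\top]$. By (8) and (10), the errors are as follows.

- The vector $\eta\psi-c_*\gamma RAh-\eta A\phi'(h)$ has norm $O(H(m^{-1/4}G+\gamma S^2\|X\|))$, and $\|\eta A\phi'(h)\|\lesssim GH$.
- The matrix $\eta\operatorname{diag}(\psi h^\top)$ has norm $O(GH^2)$.
- Replacing $\gamma J$ by $\gamma c_2^2X$ costs $O(\gamma Q+GHS)$.
- Factorising $\nu\,\mathbb E[r^2pp^\top]$ costs $O(\nu/\sqrt m+GHS)$, plus $O(\nu Q)$ off the diagonal.

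In (12), vector errors are multiplied by $\|h\|\le S$. In (13), matrix errors are multiplied by $\|h\|\le H/\chi$, and only the diagonal of the last error appears. This gives the stated bounds. ∎

### A.4 A closed equation for the overlaps

Let $H_t\ge H_*$ be adapted and nondecreasing. It defines nondecreasing sequences $S_t,\chi_t,G_t$, and nonincreasing norms $\|\cdot\|_{(t)}=\|\cdot\|_{\mathcal B_t}$. Put

$$
\begin{gathered}
V_t=\min\Big(\frac{G_t}\Gamma,\sum_{s<t}G_s\Big),\qquad e_*=\eta\sqrt{\frac m\Gamma}+\frac1{\chi_0}\Big(\frac\nu{\Gamma\sqrt m}+\eta m\Big),\\
e_t=K\big(\sqrt\rho\,(1-\Gamma/K)^t+e_*+V_tS_t^2\big),\qquad\lambda_t=K(1+V_t)\,e_t .
\end{gathered}
$$

Since $\chi_0\ge1/(2\sqrt m)$, we always have

$$
e_*\le C\rho(\sqrt\vartheta+\vartheta),\qquad\gamma V_t\le G_t.\tag{14}
$$

**Proposition 12.** Under Assumption 1, let $\tau$ be a polynomially bounded stopping time such that $\|h_t\|_{(t)}\le1$ and $S_t,\lambda_t\le1/K$ for $t<\tau$. Then w.o.p., for all $t<\tau$, we have $\|X_t\|\le e_t$ and

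$$
h_{t+1}-h_t=c_*\gamma R_tAh_t+\eta A\phi'(h_t)-\tfrac12\nu\bar r_t\varsigma A^2h_t+\mathcal R_t+\zeta_t.\tag{15}
$$

Here $\zeta_t$ is a martingale difference with coordinates $\prec\eta$, and

$$
\|\mathcal R_t\|_{(t)}\lesssim\iota_t:=\gamma\lambda_t+G_t(m^{-1/4}+S_t^2)+\frac\nu{\sqrt m\,\chi_0}.
$$

*Proof.* Let $\Pi_1,\Pi_2,\dots$ be the $d^{o(1)}$ spectral projections of $A$. A *word* of length $k\ge0$ is a product

$$
\omega=\Pi_{i_0}X\Pi_{i_1}X\cdots X\Pi_{i_k}.
$$

Products and transposes of words are words or zero, and multiplication by $A$ only rescales a word. For a matrix $M$, let $[M]$ be the largest of the numbers $|M_{ij}|$ with $i\ne j$, and $|M_{ii}-M_{jj}|$ with $a_i=a_j$. Define its *size* by

$$
\langle M\rangle_t=\max\big([M]/\chi_t,\ \|Mh_t\|_{(t)}\big).
$$

By (9), $\langle M\rangle_t\le2\|M\|/\chi_t$. We show that, for $t<\tau$,

$$
\|X_t\|\le e_t,\qquad\langle\omega\rangle_t\le\lambda_t^k\quad\text{for every word of length }k.\tag{16}
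$$

This implies $Q\le e_t^2\lambda_t\chi_t$ and $\|(AXA-Y)h\|_{(t)}\lesssim\lambda_t$, so (15) then follows from (13).

The word bound holds for $k=0$ by hypothesis. For $k>1/\delta$ it follows from the norm bound, since $2e_t^k/\chi_t\le4\sqrt m\,\lambda_t^k/d$. Only $d^{o(1)}$ words of bounded length remain. We stop all processes at the first failure of (16), and show that the remaining bounds hold there with an extra factor $d^{o(1)}/K$. We drop time indices and use

$$
\eta^2m\le\frac{\Gamma e}K\min(e,\sqrt\rho),\qquad\eta m\le\frac{e\chi}K,\qquad\frac\nu{\sqrt m}\le\frac{\Gamma e\chi}K,\qquad\frac\eta{\sqrt\Gamma}\le\min\Big(\frac e{\sqrt m},\frac1{\sqrt d}\Big).\tag{17}
$$

*Step 1: initialisation.* Independent uniform rows satisfy $\|X_0\|\le C\sqrt\rho$ with probability at least $1-2e^{-cm}$ [21, Theorem 5.58]. Given $X_0$, the law of $W_0$ is invariant under right rotations. Hence $\|\omega h_0\|_\infty\lesssim\rho^{k/2}/\sqrt d$ w.o.p.

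Each functional in $[\omega]$ has a symmetric law, as one sees by flipping the sign of a neuron or exchanging two neurons with equal readout. On $\{\|X_0\|\le C\sqrt\rho\}$ it is $C\rho^{(k-1)/2}$-Lipschitz in the Frobenius norm of $W_0$. Lipschitz extension and concentration on a product of spheres give $[\omega]\lesssim\rho^{(k-1)/2}/\sqrt d=\rho^{k/2}/\sqrt m$. Thus $\langle\omega\rangle_0\lesssim\rho^{k/2}\le\lambda_0^k/K$.

*Step 2: the operator norm.* On the block with readouts $a,a'$, the map $\mathcal D$ is multiplication by a scalar. This scalar is at most $C\Gamma$ and at least

$$
aa'\big(2c_2^2\gamma+(\varsigma-c_2^2)\nu\big)\gtrsim\Gamma .
$$

All our envelopes decay at a rate of at most $C\Gamma/K$, so Lemma 8 applies with $\alpha=d^{-o(1)}\Gamma$.

The rest of (12) has norm $O(\Gamma e/K+GS^2)$, and so contributes $O(e/K+VS^2)$. By (11) and $\Gamma m\le1$, the noise contributes $O(\eta\sqrt{m/\Gamma})$. Summing over blocks gives $\|X\|\lesssim e/K$.

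*Step 3: the drift of a word.* Expand the updated $\omega$ and $\omega h$ in powers of $\Delta$ and $\Delta'$. The terms with $-\mathcal D(X)$ and $-\frac12\nu\bar r\varsigma A^2h$ produce a scalar damping $\gtrsim\Gamma$. We claim that every other term in the expected increment has size, or $\mathcal B$-norm if it contains $\Delta'$, at most

$$
O\big(\Gamma\lambda^k/K+G(S^2\lambda^{k-1}+e^k)\big).\tag{18}
$$

*(a) One factor $\Delta$.* Insert (12). The bound on words of length two gives $Y=\bar Y+O(\lambda^2\chi)$, where $\bar Y$ is a function of $A$ with $\|\bar Y\|\le e^2$. So $\gamma\{AXAX-Y(I+X)\}$ gives size $O(\gamma\lambda^{k+1})$.

The rank-one terms have the form $\gamma R(\omega_1h)(\omega_2h)^\top$, for words of total length $k-1$. Their entries are $O(GH^2\lambda^{k-1})$. Applied to $h$, they have $\mathcal B$-norm $O(GS^2\lambda^{k-1})$. Their size is thus $O(GS^2\lambda^{k-1})$.

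The error $\mathcal E$ gives size at most $2e^{k-1}\|\mathcal E\|/\chi\lesssim e^{k-1}(GS^2+\Gamma e/K)$.

*(b) Two factors $\Delta$.* These terms are $\omega_1\mathbb E[\Delta B\Delta]\omega_2$, with $B$ a word of some length $i$. By (11), replacing $\Delta$ by $\Delta_1$ costs $O(\eta^2\sqrt m\,e^i)$ in the middle factor. We are left with terms $\mathbb E[r^lq_1(q_2^\top Bq_3)q_4^\top]$, with $q_1,\dots,q_4\in\{p,z\}$ and coefficients at most $\eta^2$.

By Lemma 10, we may replace $q_2^\top Bq_3$ by a constant at the same cost, and then factorise the remaining expectation. Since $m^{-1/2}+US+Q\lesssim\chi$, we obtain

$$
\mathbb E[\Delta B\Delta]=\eta^2m\,e^i\,\big(\Omega+O(\chi)\big),
$$

where $\Omega$ is a combination of words of length zero and one with $O(1)$ coefficients. The size is therefore $O(\eta^2m\lambda^{k-2})$, which is within (18) by (17).

*(c) A number $l\ge3$ of factors $\Delta$.* Use $\|\Delta v\|\prec\eta\sqrt m$ for the two outer factors and $\|\Delta\|\prec\eta m$ for the others. The expectation has operator norm $O(\eta^2m(\eta m)^{l-2}e^{k-l})=O(\eta^2m\chi e^{k-2})$. The size is as in (b).

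*(d) The factor $\Delta'$ alone.* Insert (13). The term $c_*\gamma RAh$ gives $O(\gamma S^2\lambda^k)$. The term $\gamma(AXA-Y)h$ gives $O(\gamma\lambda^{k+1})$, as in (a). Finally, $\|\eta A\phi'(h)+\mathcal E'\|\lesssim(G+\Gamma)H$, which gives $O((G+\Gamma)e^k)$.

*(e) The factor $\Delta'$ and $l\ge1$ factors $\Delta$.* For $l=1$, argue as in (b), using the formula for $\mathbb E[r^k\xi q]$. This gives

$$
\mathbb E[\Delta B\Delta']=\eta^2m\,e^i\big(\Omega'h+O(m^{-1/2}+U)\big),
$$

where $\Omega'$ is a function of $A$ of norm $O(1)$. The resulting $\mathcal B$-norm is $O(\lambda^{k-1}(\eta^2m+\eta^2\sqrt m/H))$. For $l\ge2$, the argument of (c) gives Euclidean norm $O(\eta^2m\chi e^{k-1})$, hence $\mathcal B$-norm $O(\eta^2me^{k-1}/S)$. Both are within (18), because $\eta^2m\le\Gamma e\sqrt\rho/K$, $H\ge d^{-1/2}$ and $S\ge\sqrt\rho$.

This proves (18). By Lemma 8, the accumulated drift has size $O(\lambda^k/K+VS^2\lambda^{k-1}+Ve^k)=O(\lambda^k/K)$.

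*Step 4: the noise in a word.* By (11) and $\eta m\le e$, each entry of the increment of $\omega$ is $\prec\eta e^{k-1}$. Each coordinate of the increment of $\omega h$ is $\prec\eta e^{k-1}(S+e)$. By Lemma 8 and (17), these accumulate to $O(e^k/\sqrt m)$ and $O(e^kS/\sqrt m)$, respectively. By (9), their size is $O(e^k)=O(\lambda^k/K)$.

Together with Step 1, this closes the bootstrap. ∎

### A.5 Proof of Theorem 4

Here $\vartheta=d^{-\epsilon}\le K^{-1000}$. Call neuron $j$ a *leader* if $a_j\ge\delta$, and call the other neurons the *crowd*. By Assumption 2 there are $d^{o(1)}$ leaders. With probability $1-o(1)$,

$$
\|h_0\|_\infty\le\frac{\log d}{\sqrt d},\qquad|h_{0,1}|\ge\frac1{\sqrt d\log d},\qquad\|h_0\|\ge\frac{\sqrt\rho}2 .
$$

Let $M_t$ be the maximum of $d^{-1/2}$ and all $|h_{s,j}|$ with $s\le t$ and $j$ a leader. Take $H_t=KM_t$ and $T=K/(\gamma\rho)$. Let $\tau$ be the first time at which one of the following occurs:

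1. $M_t\ge K^{-20}$;
2. $t\ge T$, or $\sum_{s<t}\eta M_s^2\ge K$;
3. the crowd part of $h_t$ lies outside $H_*B_\infty+K^{-2}M_tB_2$.

For $t<\tau$ we have $h_t\in\mathcal B_t$, $S_t\le2K^{-19}$ and $V_t\le\sum_{s<\tau}G_s\le3K^3$. By (14),

$$
\lambda_t\le CK^5\big(\sqrt\rho(1-\Gamma/K)^t+\rho\sqrt\vartheta+K^{-38}V_t\big)\le\frac1K,\qquad\sum_{t<\tau}(\iota_t+\nu)\le CK^{-30}.
$$

So Proposition 12 applies. Absorbing the term in $\nu$ into $\mathcal R_t$, we obtain

$$
h_{t+1,j}=(1+\ell_{t,j})h_{t,j}+\mathcal R_{t,j}+\zeta_{t,j},\qquad\ell_{t,j}=a_j\Big(c_*\gamma R_t+\eta\frac{\phi'(h_{t,j})}{h_{t,j}}\Big)\ge0,
$$

with $\sum_{t<\tau}\|\mathcal R_t\|_{(t)}\le K^{-29}$. By Freedman's inequality, all partial sums of $\zeta_{t,j}$ are $O(\eta\sqrt T)=O(\sqrt{K\vartheta/d})$, hence at most $K^{-30}/\sqrt d$.

Put $\Phi_{t,j}=\prod_{s<t}(1+\ell_{s,j})$, which is nondecreasing in $t$. Variation of constants, with summation by parts for the noise, gives for $1\le t\le\tau$

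$$
h_{t,j}=\Phi_{t,j}(h_{0,j}+v_{t,j}),\qquad\|v_t\|_{(t)}\le2K^{-29},\qquad|v_{t,j}|\le K^{-27}\max_{s<t}\frac{M_s}{\Phi_{s,j}}.\tag{19}
$$

*Step 1: the best leader grows.* Let $\tilde M_t$ be the maximum of $|h_{t,j}-\sum_{s<t}\zeta_{s,j}|$ over leaders. As long as $\tilde M_t\ge\frac12\max_{s\le t}\tilde M_s$, we have $M_t\lesssim\tilde M_t$. Following the maximising coordinate for one step, Assumption 3 gives

$$
\log\frac{\tilde M_{t+1}}{\tilde M_t}\ge d^{-o(1)}(\gamma R_t+\eta M_t^2)-d^{o(1)}K\|\mathcal R_t\|_{(t)} .
$$

The negative terms sum to $o(1)$, so the proviso holds up to $\tau$. Since $\tilde M_t\le2$, it follows that

$$
\sum_{t<\tau}(\gamma R_t+\eta M_t^2)\lesssim1.\tag{20}
$$

If $M_t\ge\sqrt\rho$, then $\|h_t\|\gtrsim\sqrt\rho$. Otherwise $S_t\le2K\sqrt\rho$, and (19) gives $\|h_t\|\ge\|h_0\|-\|v_t\|\ge\sqrt\rho/4$. In both cases $R_t\gtrsim\rho$. Thus (20) excludes event 2.

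*Step 2: the total collective growth is limited.* We claim that

$$
\sum_{t<\tau}c_*\gamma R_t\le0.6\log d.\tag{21}
$$

Let $t_0$ and $t_1$ be the first times, capped at $\tau$, at which $\eta M_t^2$ reaches $K^{-2}\gamma\rho$ and $K^4\gamma\rho$, respectively.

Before $t_0$, the terms $\eta M_t^2$ sum to at most $1/K$. Since $a_1$ is the largest weight, every leader satisfies $\Phi_{t,j}/\Phi_{s,j}\le2\Phi_{t,1}/\Phi_{s,1}$ for $s\le t\le t_0$. Induction in (19) gives $M_t\le3\Phi_{t,1}\log d/\sqrt d$ for $t\le t_0$.

For $t_0\le t<t_1$ we have $M_t\le K^3M_{t_0}$. Hence $|v_{t_1,1}|\le|h_{0,1}|/2$. Since $|h_{t_1,1}|\le1$, we get $\Phi_{t_1,1}\le2\sqrt d\log d$. The times before $t_1$ therefore contribute at most $(\frac12+o(1))\log d$ to (21).

From $t_1$ onwards, $\gamma R_t\le\gamma S_t^2\le3K^{-2}\eta M_t^2$. By (20), these times contribute $o(1)$. This proves (21).

*Step 3: the crowd stays small.* For a neuron in the crowd,

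$$
\sum_{t<\tau}\eta h_{t,j}^2\le2\eta TH_*^2+2K^{-4}\sum_{t<\tau}\eta M_t^2=o(1),
$$

because $\eta TH_*^2=K^3/\sqrt m$. With (21) and $a_j<\delta$, this gives $\Phi_{\tau,j}\le2K^{0.6}$. Now (19) excludes event 3.

So event 1 occurs. At time $\tau$, some leader has $|h_{\tau,j}|\ge K^{-20}$. By the one-step bounds (11), we also have $M_\tau\le2K^{-20}$ and $\|W_\tau\|\le2$. All crowd overlaps are at most $3K^{-22}$.

*Step 4: the labels finish the job.* Consider the next $K^{41}/\eta$ steps, stopped if $\|W\|$ exceeds $K^{42}$ or a crowd overlap exceeds $K^{-21}$. Write

$$
w_{t+1,j}=w_{t,j}+\eta a_j\phi'(h_{t,j})(u-h_{t,j}w_{t,j})+P_{t,j}.\tag{22}
$$

The matrix $P_t$ with rows $P_{t,j}$ has three parts. We bound their partial sums in operator norm, using $\eta d\le m^{-1/2}$.

- The interaction terms in (7) are $O(\gamma\|W\|^4)$ per step, and sum to $O(K^{209}m^{-1/2})$.
- The normalisation is $\prec\nu\|W\|^3$ per step, and sums to $O(K^{167}m^{-1/2})$.
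- The centred gradient step has, by (6), row and column variances $O(\eta^2d\|W\|^4)$ and norm $\prec\eta d\|W\|^2$. By Freedman's inequality, it sums to $O(K^{105}m^{-1/4})$.

By (5), all partial sums of $P_t$ have norm at most $K^{-100}$.

The main term in (22) has Frobenius norm at most $\eta\|\phi'(h)\|\lesssim\eta(1+K^{-42}\|W\|)\lesssim\eta$. Hence $\|W\|\lesssim K^{41}$. Each crowd overlap moves by at most $CK^{41-63}+K^{-100}$. Neither stopping condition is met.

Fix $\epsilon'>0$, and assume by symmetry that the leader's overlap is positive. Let $\tilde h$ be this overlap minus the accumulated perturbation. While the overlap is below $1-\epsilon'$, Assumption 3 shows that $\tilde h$ increases by at least $c\eta\tilde h^3$ per step. So $\tilde h^{-2}$ decreases by at least $c\eta$ per step, and the overlap reaches $1-\epsilon'$ within $CK^{40}/\eta$ steps.

The total number of samples is at most $T+K^{41}/\eta\le2Kd^{3+\epsilon}/m\le n$. ∎

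### A.6 Proof of Theorem 5

We take $H_t$ constant, and let $\tau$ be the first time at which $h_t\notin\mathcal B$, capped at $n+1$. Initially $\|h_0\|_{\mathcal B}\lesssim1/K$. Before $\tau$, the first two terms of (15) have $\mathcal B$-norm $O(G)$.

*Small steps: $\vartheta\le K^{100}$.* Take $H=H_*$. Then $S\le2K\sqrt\rho$, $G\le2K^2\gamma\rho$ and $V_t\le1$. By (14),

$$
\lambda_t\le CK^2\big(\sqrt\rho(1-\Gamma/K)^t+K^{100}\rho\big),
$$

so Proposition 12 applies. Since $\gamma\rho=\vartheta m/d^3$, we have $\gamma\rho n\le K^{-900}$ and $\nu n\le K^{-800}$. The total drift has $\mathcal B$-norm $O(K^3\sqrt\rho+K^{-798})$. The total noise has coordinates $O(\sqrt{\nu n/d})$. Hence $\|h_t\|_{\mathcal B}\lesssim1/K$ up to $\tau$.

*Large steps: $\vartheta>K^{100}$, with any polynomial $n$.* Take $H=K^{-10}\sqrt{\eta d}$, which exceeds $m^{1/4}H_*$. Then

$$
S\le2K^{-10},\qquad G\le2K^{-20}\nu,\qquad V_t\le1,\qquad\frac1{\sqrt m\,\chi}\le2m^{-1/4}.
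$$

The definition of $e_*$ gives

$$
e_*\le\sqrt\rho+2m^{-1/4}+K^{10}\rho,\qquad\gamma e_*\le\nu(\vartheta^{-1/2}+4m^{-1/4}).
$$

Thus $\lambda_t\le1/K$, Proposition 12 applies, and

$$
G+\iota_t\le CK^{-20}\nu+2K^2\gamma\sqrt\rho\,(1-\Gamma/K)^t .
$$

The last term sums to at most $2K^3\sqrt\rho$. In (15), each eigenspace of $A$ is damped at a rate $\gtrsim\nu$. By Lemma 8, the remaining drift contributes $O(K^{-20})$, and the noise has coordinates $O(\eta/\sqrt\nu)=O(d^{-1/2})$. Again $\|h_t\|_{\mathcal B}\lesssim1/K$ up to $\tau$.

In both cases $\tau>n$. So $\|h_t\|\le S=o(1)$ and $\|X_t\|=o(1)$ for all $t\le n$. The projection of $u$ on the row space of $W_t$ therefore has norm $s=o(1)$. On that space the two classes differ in a single coordinate, which has the law of $Z$ in one class and of $sbg+\sqrt{1-s^2b^2}\,Z$ in the other. Their total variation distance tends to zero, which bounds the test accuracy. ∎

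### A.7 Proof of Proposition 7

The neurons evolve separately, so consider one of them and absorb $a_j$ into $\eta$. Here take $K=d^{\epsilon/7}$. While $|h|\le K/\sqrt d$, expanding the normalisation as in Lemma 11 gives

$$
h_{t+1}-h_t=-\tfrac12\nu(\varsigma+o(1))h_t+O(\eta K^3d^{-3/2}+\eta\nu)+\zeta_t,\qquad\zeta_t\prec\eta .
$$

If $\eta\ge K^3/d^2$, the forcing is $O(\nu/\sqrt d)$, and Lemma 8 gives $|h_t|\lesssim d^{-1/2}$. Otherwise, over $n\le d^3/K^7$ steps, both the forcing and the noise sum to $O(d^{-1/2})$, with the same conclusion. These bounds hold w.o.p., so a union bound covers all neurons. ∎

### A.8 Limitations of the analysis

The results concern exponents, and condition (5) makes no attempt at useful bounds for moderate $d$. Theorem 4 reaches every $\theta>2$, but not $n=O(d^2)$ or widths $m\ge d$. It guarantees that a neuron hits the spike; the classifier in Corollary 6 is built afterwards from that neuron.

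Several assumptions are part of the mechanism. The positive readout and the spherical constraint keep the neurons apart and of fixed size. The heavy tail lets a few neurons outrun the crowd. The instability requires $\kappa<0$, since for $\kappa>0$ the collective term in (15) points away from the spike. The theorems therefore do not settle the asymptotics of the ReLU networks in [1], which were trained for many epochs with signed readouts. Finally, Theorem 5 is a lower bound for the dynamics (3), not for all algorithms of a given width.
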